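# From Accuracy to Stability: A Cube-Root Law for Atomic Approximation of Measure-Valued Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural operators between probability laws often return finitely many weighted atoms, and such outputs suffice for uniform approximation in the 2-Wasserstein metric. This paper asks whether they can also retain the Lipschitz stability of the target. They cannot, and we determine the exact order of the loss. On an input family of doubling dimension $k$, every normalized Lipschitz operator between laws on separable Hilbert spaces has an atomic neural approximation with error $\varepsilon$ and Lipschitz constant $O(k\varepsilon^{-1/3})$. Conversely, one operator with a two-parameter input family and planar outputs forces every atomic approximation to have Lipschitz constant $\Omega(\varepsilon^{-1/3})$. The lower bound holds for every architecture, arbitrary weights, and an unbounded number of atoms.

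Attaining the exponent $1/3$ with continuously parametrized atoms requires both weights and atoms to vary. With fixed weights the optimal order is $\varepsilon^{-1}$, and with a shared support no finite constant is possible. The loss is specific to the quadratic threshold: it disappears when output sensitivity is measured in $W_q$ for any $q<2$.

## 1 Introduction

**Motivation and problem setup.** A surrogate for a random system is often used to compare nearby input laws, for example in calibration or sensitivity analysis. Small uniform error does not control such comparisons once the perturbation is smaller than the error. One also needs a Lipschitz bound.

Consider a distributional operator
$$
\mathcal G:\mathcal K\subset\mathcal P_2(\mathcal X)\longrightarrow\mathcal P_2(\mathcal Y).
$$
Wang et al. (2026) approximate every continuous $\mathcal G$ on a compact family by placing neural weights on a shared finite support. Their decoder is only $1/2$-Hölder in its weights, which is the source of their $N_{\rm in}^{-1/4}$ query bound. The natural repair is to let the atoms move as well. We ask how much that can achieve:

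> If $\mathcal G$ is Lipschitz in $W_2$, how small can the Lipschitz constant of an $\varepsilon$-approximation with finitely supported outputs be?

**Related work and the open question.** Probabilistic transformers (Kratsios, 2023), the shared-support operators of Wang et al. (2026), and measure-dependent pushforwards (Furuya et al., 2026) are universal under their respective hypotheses. These theorems give no Lipschitz bound in terms of accuracy. Quantization theory (Kloeckner, 2012) treats one law at a time. For real-valued functions on $\mathcal P_2(\mathbb R^d)$, Cosso and Martini (2023) show that smooth approximation costs no stability. Their construction supplies our encoder, so the difficulty lies in the output.

The closest obstructions concern *labelled* representations, in which all output laws are realized on one probability space. Li and Anantharam (2019) study how well many laws can be coupled simultaneously. Lavenant (2019, 2023) uses the two-valued square root to show that a measure-valued map need not be a superposition of regular single-valued maps. Lavenant and Savaré (2026) study continuity of transport representatives. Monodromy of labels does not by itself obstruct atomic approximation, since the square root is already atomic.

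Unlabelled configurations of a fixed number of equal atoms are Almgren's multiple-valued maps, for which a Stokes theorem is known (De Lellis and Spadaro, 2015). Our question allows arbitrary weights and cardinalities. We know of no earlier result that determines its order, or shows that any loss is necessary.

**The theory in brief.** The answer is $\varepsilon^{-1/3}$. On a patch of inputs of diameter $\ell$, the atoms can be labelled consistently with Lipschitz constant of order $\ell/\varepsilon$. Labels from different patches conflict where three patches meet, and resolving the conflict costs $\ell^{-1/2}$. The two costs balance at $\ell=\varepsilon^{2/3}$. A circulation inequality shows that every atomic operator faces the same tradeoff.

**Contributions.**

- We construct atomic neural operators with Lipschitz constant $O(k\varepsilon^{-1/3})$, independently of the dimensions of the input and output state spaces (Theorem 2.1).
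- We prove a lower bound of the same order for all operators with finitely supported values (Theorem 2.3). Its main tool is a Stokes-type inequality that needs no bound on the number of atoms (Lemma B.6).
- We compare decoder classes and show that the loss first appears at the Wasserstein exponent $2$ (Proposition 3.1).

## 2 Stability Theory for Atomic Operators between Probability Laws

This section states the two main theorems and explains their mechanisms. Complete proofs are in Appendix B.

### 2.1 Problem setup and assumptions

Let $\mathcal X$ and $\mathcal Y$ be separable Hilbert spaces. We make two assumptions.

**(A1)** The family $\mathcal K\subset\mathcal P_2(\mathcal X)$ is $W_2$-compact. For some $k\ge1$, each closed ball of $\mathcal K$ is covered by at most $2^k$ closed balls of half the radius.

**(A2)** The operator $\mathcal G:\mathcal K\to\mathcal P_2(\mathcal Y)$ is $1$-Lipschitz in $W_2$, and $\int\|y\|^2\,d\mathcal G(\mu)\le1$ for every $\mu\in\mathcal K$.

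An *atomic operator* is any map $\mathcal N:\mathcal K\to\mathcal P_2(\mathcal Y)$ whose values are finitely supported. Its error and Lipschitz constant are
$$
\operatorname{err}(\mathcal N)=\sup_{\mu\in\mathcal K}W_2(\mathcal N(\mu),\mathcal G(\mu)),\qquad
\operatorname{Lip}(\mathcal N)=\sup_{\mu\ne\mu'\in\mathcal K}\frac{W_2(\mathcal N(\mu),\mathcal N(\mu'))}{W_2(\mu,\mu')}.
$$
A *network* is a finite composition of affine maps, ReLU gates, and gates that multiply two scalars. An *atomic neural operator* has the form
$$
\mathcal N(\mu)=\sum_{j=1}^Np_j(E(\mu))\,\delta_{y_j(E(\mu))},\qquad
E(\mu)=\Big(\int\psi_1\,d\mu,\ldots,\int\psi_M\,d\mu\Big).\tag{1}
$$
Here the $\psi_i$ are bounded networks in finitely many orthonormal coordinates, $p$ is a simplex-valued network, and the $y_j$ are networks with values in a finite-dimensional subspace of $\mathcal Y$.

The letters $c,C$ denote positive absolute constants that may change between occurrences.

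### 2.2 Stable approximation by moving weighted atoms

**Theorem 2.1 (Cube-root upper bound).** *Assume (A1) and (A2). For every $0<\varepsilon\le1$ there is an atomic neural operator with*
$$
\operatorname{err}(\mathcal N)\le\varepsilon,\qquad \operatorname{Lip}(\mathcal N)\le Ck\,\varepsilon^{-1/3}.
$$

By rescaling, a $\Lambda$-Lipschitz target with second moments at most $R^2$ has the bound $Ck\Lambda(R/\varepsilon)^{1/3}$ for $\varepsilon\le R$. The proof also covers an arbitrary compact $\mathcal K$, with $k$ replaced by one plus the binary logarithm of its covering number at radius $c\varepsilon$.

**Construction and proof outline.** Randomly shifted distances partition the input family at each dyadic scale between $\ell$ and $\varepsilon$. Optimal matchings between consecutive scales label the atoms on each coarsest cell (Lemma B.4). Where two such cells meet, we interpolate along a matching of their labels.

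Where three cells meet, the matchings need not be compatible. There we contract all atoms to the origin, spreading the contraction over about $1/\ell$ dyadic layers. A finite mixture over the random shifts turns bounds in expectation into a deterministic Lipschitz bound (Proposition B.5).

The shifts are those of Miller et al. (2013, 2015). Averaging random partitions to obtain Lipschitz maps follows Lee and Naor (2005). The slow contraction is the classical logarithmic cutoff around a set of codimension two.

**Access through empirical ensembles.** For Lipschitz targets, the construction improves the query exponent of Wang et al. (2026) from $1/4$ to $1/2$. As in their result, the constant depends on the realized network.

**Corollary 2.2 (Query-sample bound).** *For the operator of Theorem 2.1 there is $C_{\mathcal N}<\infty$ with the following property. Let $\widehat\mu$ be the empirical law of $N_{\rm in}$ independent samples from any $\mu\in\mathcal K$, and let $0<\delta<1$. With probability at least $1-\delta$,*
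$$
W_2(\mathcal N(\widehat\mu),\mathcal G(\mu))\le\varepsilon+C_{\mathcal N}\sqrt{\log(2M/\delta)/N_{\rm in}}.
$$

### 2.3 A matching obstruction for every atomic operator

Let $\mathcal K_\square=\{\mu_z:z\in[0,40]^2\}$, where $\mu_z$ is the translate by $z$ of a fixed law in $\mathcal P_2(\mathbb R^2)$. Then $W_2(\mu_z,\mu_{z'})=|z-z'|$, so (A1) holds with an absolute $k$.

**Theorem 2.3 (Cube-root lower bound).** *Suppose $\dim\mathcal Y\ge2$. There are $\varepsilon_0>0$ and an operator $\mathcal G_\square$ on $\mathcal K_\square$, satisfying (A2) and with all outputs supported on one unit circle, such that every atomic operator satisfies*
$$
\operatorname{err}(\mathcal N)\le\varepsilon\le\varepsilon_0\quad\Longrightarrow\quad\operatorname{Lip}(\mathcal N)\ge c\,\varepsilon^{-1/3}.
$$

**Proof outline and interpretation.** Along an input loop of length $O(1/n)$, the target rotates a regular $n$-gon by one vertex. This carries a circulation $2\pi/n$ around the origin. Inside the loop, the target spreads the polygon into the uniform law on the circle.

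An atomic operator cannot do this. If it is $L$-Lipschitz, its circulation around the loop is $O(L^2/n^2)$ (Lemma B.6). It can cancel circulation by sending a small mass backwards between the vertices, but its accuracy limits the cancellation to $O((1+L)\varepsilon)$. Hence
$$
\frac1n\le C\Big((1+L)\varepsilon+\frac{L^2}{n^2}\Big),\tag{2}
$$
and $n\asymp\varepsilon^{-2/3}$ gives the theorem.

## 3 Comparison of Decoders and Metrics

**Proposition 3.1 (Neighboring regimes).** *Assume (A1) and (A2), and let $0<\varepsilon\le1$.*

1. *Shared support. A Lipschitz operator on $\mathcal K_\square$ whose outputs lie on one finite set is constant.*
2. *Fixed weights. There is an operator (1) with constant $p$, error at most $\varepsilon$, and Lipschitz constant at most $Ck/\varepsilon$. For $\mathcal G_\square$ and small $\varepsilon$, every $\varepsilon$-approximation $\sum_{j=1}^Np_j\delta_{y_j(\mu)}$ with constant weights and continuous atoms has Lipschitz constant at least $c/\varepsilon$.*
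3. *Subquadratic sensitivity. There is an operator (1) with $W_2$-error at most $\varepsilon$ such that, for every $1\le q<2$ and $\mu,\mu'\in\mathcal K$,*
$$W_q(\mathcal N(\mu),\mathcal N(\mu'))\le C_qk\,W_2(\mu,\mu').$$
4. *Scalar outputs. If $\mathcal Y=\mathbb R$, there is a $1$-Lipschitz atomic operator with error at most $\varepsilon$.*

Parts 1 and 4 are standard, and the lower bound in part 2 quantifies the square-root obstruction cited above. They place the main result in the following table, where $k$ is fixed and $\dim\mathcal Y\ge2$.

| Decoder | Metric for output sensitivity | Worst-case optimal Lipschitz constant |
|---|---|---|
| Varying weights, shared atoms | $W_2$ | $\infty$ |
| Fixed weights, continuously moving atoms | $W_2$ | $\Theta(\varepsilon^{-1})$ |
| Varying weights and atoms | $W_2$ | $\Theta(\varepsilon^{-1/3})$ |
| Varying weights and atoms | $W_q$, $q<2$ | $\Theta(1)$ |

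## 4 Conclusion

Finitely supported outputs are universal in $W_2$, but they do not preserve Lipschitz stability. On doubling input families the optimal loss is the inverse cube root of the error, and additional atoms or network capacity cannot remove it.

The result concerns fine perturbations, since any $\varepsilon$-approximation is $3$-Lipschitz on pairs of inputs at distance at least $\varepsilon$. Our networks are finite but very large, and we make no claim about efficient size or training. We also leave open the optimal dependence on $k$.

## References

- L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Second edition, Birkhäuser, 2008.
- A. Cosso and M. Martini. On smooth approximations in the Wasserstein space. arXiv:2303.15160, 2023.
- C. De Lellis and E. Spadaro. Multiple valued functions and integral currents. *Ann. Sc. Norm. Super. Pisa Cl. Sci.*, 2015.
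- T. Furuya, N. H. Nelsen, and F. Cole. Universal approximation of measure-to-measure operators by pushforwards. arXiv:2609.35483, 2026.
- B. Kloeckner. Approximation by finitely supported measures. *ESAIM Control Optim. Calc. Var.*, 2012.
- A. Kratsios. Universal regular conditional distributions via probabilistic transformers. *Constructive Approximation*, 2023.
- H. Lavenant. Harmonic mappings valued in the Wasserstein space. *J. Funct. Anal.*, 2019.
- H. Lavenant. Lifting functionals defined on maps to measure-valued maps via optimal transport. arXiv:2309.02260, 2023.
- H. Lavenant and G. Savaré. Continuous transformations of probability measures and their transport representations. arXiv:2604.16653, 2026.
- J. R. Lee and A. Naor. Extending Lipschitz functions via random metric partitions. *Invent. Math.*, 2005.
- C. T. Li and V. Anantharam. Pairwise multi-marginal optimal transport and embedding for earth mover's distance. arXiv:1908.01388, 2019.
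- G. L. Miller, R. Peng, and S. C. Xu. Parallel graph decompositions using random shifts. *SPAA*, 2013.
- G. L. Miller, R. Peng, A. Vladu, and S. C. Xu. Improved parallel algorithms for spanners and hopsets. *SPAA*, 2015.
- Y. Wang, Z. Wang, W. Lu, C. Shen, J. Liu, Z. Xiao, L. Luo, and Q. Wang. From distributions to stochastic processes: Neural approximation of measure-valued maps. arXiv:2609.33649, 2026.

## Appendix A: Table of Notations

| Notation | Meaning |
|---|---|
| $\eta$, $\ell$, $s_j$ | Working accuracy, coarsest scale, and intermediate scales |
| $A_j$, $h_a$ | Net at scale $s_j$, and approximate distance to its point $a$ |
| $\xi_a$, $t_a$ | Random shift, and score $\xi_a-h_a$ |
| $w$, $m_j$ | Transition width, and number of active indices at level $j$ |
| $[Z]$ | Uniform empirical law of the tuple $Z$ |
| $X_a$, $Y_e$ | Labelled tuples attached to one cell and to a pair of cells |
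| $\Theta$ | Circulation of a curve of laws against a vector field |

## Appendix B: Definitions and Theory Details

### B.1 A Lipschitz encoder

The first lemma adapts the empirical-measure smoothing of Cosso and Martini (2023).

**Lemma B.1 (Distances from finitely many statistics).** *Let $\mathcal K\subset\mathcal P_2(\mathcal X)$ be compact, $a\in\mathcal K$, and $\eta>0$. There is a $2$-Lipschitz function $h_a$ on $\mathcal P_2(\mathcal X)$ with $|h_a(\mu)-W_2(\mu,a)|\le\eta$ on $\mathcal K$. It is a polynomial in the expectations of finitely many bounded networks.*

*Proof.* Let $\Gamma$ keep the first $m$ orthonormal coordinates, or all of them if there are fewer, and clip each to $[-m,m]$. This is a contraction onto a cube $D$. Dominated convergence gives $\Gamma_\#\mu\to\mu$ in $W_2$ as $m\to\infty$. The pushforwards are contractions, so the convergence is uniform on $\mathcal K$. Fix $m$ with error at most $\eta/3$.

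Choose $b$ such that, for every law on $D$, the empirical law of $b$ samples has expected $W_2$-error at most $\eta/3$. The function
$$(x_1,\ldots,x_b)\longmapsto W_2\Big(\frac1b\sum_i\delta_{x_i},a\Big)$$
is $1$-Lipschitz for the norm $(b^{-1}\sum_i\|x_i\|^2)^{1/2}$. Mollification followed by polynomial approximation in $C^1(D^b)$ gives a polynomial $g$ that is within $\eta/3$ of it and $2$-Lipschitz on $D^b$.

Put $h_a(\mu)=\int g\,d(\Gamma_\#\mu)^{\otimes b}$. The three errors sum to at most $\eta$. Taking $b$ independent copies of an optimal coupling proves the Lipschitz bound. Expanding $g$ writes $h_a$ as a polynomial in expectations of monomials of clipped coordinates. ∎

### B.2 Random shifts and local labels

Fix $0<\eta\le\ell\le1$. Let $s_j=2^{-j}\ell$ for $0\le j\le J$, where $\eta\le s_J<2\eta$. Set
$$
w=\frac{\eta^2}{16k\ell},\qquad T=\lceil1/\ell\rceil,\qquad r_i=2^{-i}w\quad(0\le i\le T).\tag{3}
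$$
Then $8kw/s_j\le1/2$ for every $j$.

Let $A_j\subset\mathcal K$ be a maximal set with pairwise distances greater than $s_j$. If $A_0$ has fewer than three points, repeat one so that it has three indices. Order each $A_j$, and let $A$ be their disjoint union. For $\mu\in\mathcal K$ define the convex box
$$
B_\mu=\{h\in\mathbb R^A:|h_a-W_2(\mu,a)|\le2\eta\text{ for all }a\}.
$$

Independently for each $j$ and $a\in A_j$, take an exponential variable of rate $4k/s_j$ conditioned to lie in $[0,s_j]$. Round it down to a multiple of $r_T$ and call the result $\xi_a$. The vector $\xi$ takes finitely many values.

Given $h\in\mathbb R^A$, the *score* of $a$ is $t_a=\xi_a-h_a$. Let $m_j(r)$ count the indices of $A_j$ whose score is within $r$ of the largest score in $A_j$. Write $m_j=m_j(w)$, and call these $m_j$ indices *active*.

The next lemma is a localized form of Lemma 2.2 of Miller et al. (2015).

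**Lemma B.2 (Near ties).** *Let $h\in B_\mu$. Every active $a\in A_j$ satisfies $W_2(\mu,a)\le7s_j$. For $r_T\le r\le w$ and integers $i\ge1$,*
$$
\Pr(m_j(r)>i)\le2(8kr/s_j)^i.\tag{4}
$$

*Proof.* Some point of $A_j$ is within $s_j$ of $\mu$, so the largest score is at least $-3s_j$. An active index therefore has $t_a\ge-4s_j$. This gives $h_a\le5s_j$ and $W_2(\mu,a)\le7s_j$.

Let $A'\subset A_j$ consist of the indices within $7s_j$ of $\mu$. Four applications of (A1) give $|A'|\le2^{4k}$. If $m_j(r)>i$, then the $i+1$ largest unrounded scores in $A'$ lie within $2r$ of each other.

First consider unconditioned exponential shifts on $A'$. Condition on the set of the top $i$ indices and on all other scores, and let $v$ be the largest of the latter. By memorylessness, the top $i$ scores are independent, each equal to $\max(v,-h_a)$ plus an exponential variable of rate $4k/s_j$. They are all at most $v+2r$ with probability at most $(8kr/s_j)^i$.

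All shifts on $A'$ lie in $[0,s_j]$ with probability at least $1-2^{4k}e^{-4k}\ge1/2$. Conditioning on this event at most doubles the bound. ∎

The count $|A'|\le2^{4k}$ is our only use of doubling. Bounding it by a global covering number proves the remark about arbitrary compact families after Theorem 2.1.

From now on, a dot denotes differentiation along a line segment in $h$ with $\|\dot h\|_\infty\le1$, for fixed $\xi$. All functions below are continuous and piecewise polynomial along such a segment. Derivative bounds are asserted outside finitely many times.

**Lemma B.3 (Selector).** *For a finite ordered list of scores and a width $\tau>0$, put*
$$
u_a=\Big(1-\frac{\max_bt_b-t_a}{\tau}\Big)_+,\qquad \pi_a=u_a\prod_{b<a}(1-u_b).
$$
*Then $\pi$ is a probability vector, and $\pi_a>0$ implies $t_a>\max_bt_b-\tau$. If $\|\dot t\|_\infty\le1$ and $m$ scores are within $\tau$ of the maximum, then $\|\dot\pi\|_1\le4(m-1)/\tau$.*

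*Proof.* The entries sum to $1-\prod_a(1-u_a)=1$. The support claim is immediate. Direct differentiation gives $\|\partial\pi/\partial u_a\|_1\le2$ and $|\dot u_a|\le2/\tau$. Finally, $\dot u_a=0$ for a maximizing index and for every index farther than $\tau$ from the maximum. ∎

Let $\pi^j$ be the selector of width $w$ on $A_j$. For $Z\in\mathcal Y^n$, write
$$\|Z\|^2=\frac1n\sum_i\|Z_i\|^2,\qquad [Z]=\frac1n\sum_i\delta_{Z_i}.$$
Then $W_2([Z],[Z'])=\min_\sigma\|Z-\sigma Z'\|$, where $\sigma$ ranges over permutations of the entries.

Choose one $n$ and uniform $n$-point laws $\nu_a$ with $W_2(\nu_a,\mathcal G(a))\le\eta$ for all $a\in A$. For $a_0\in A_0$, fix a tuple $Z_{a_0}$ with law $\nu_{a_0}$. Recursively, for $a_j\in A_j$, let $Z_{a_0\cdots a_j}$ be a tuple with law $\nu_{a_j}$ closest to $Z_{a_0\cdots a_{j-1}}$. For $a\in A_0$ define
$$
X_a=\sum_{a_1,\ldots,a_J}\pi^1_{a_1}\cdots\pi^J_{a_J}\,Z_{aa_1\cdots a_J},
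$$
with $X_a=Z_a$ if $J=0$. All these tuples have norm at most $2$. Finally, set
$$
V=\frac1w\sum_{j=0}^Js_j(m_j-1),\qquad S=\max\big(\{0\}\cup\{s_j:m_j\ge2\}\big).
$$

**Lemma B.4 (Local labels).** *For $h\in B_\mu$ and every active $a\in A_0$,*
$$
\|X_a-Z_a\|\le C\ell,\qquad\|\dot X_a\|\le CV,\qquad W_2([X_a],\mathcal G(\mu))\le C(S+\eta).
$$
*Moreover, $\mathbb EV^2\le C(k\ell/\eta)^2$ and $\mathbb ES^2\le2\eta^2$.*

*Proof.* If $a_{i-1}$ and $a_i$ are active, then (A2) and Lemma B.2 give
$$W_2(\nu_{a_{i-1}},\nu_{a_i})\le7s_{i-1}+7s_i+2\eta\le23s_i.$$
Every chain of active indices therefore satisfies
$$
\|Z_{a_0\cdots a_J}-Z_{a_0\cdots a_j}\|\le23s_j.\tag{5}
$$
Only active chains contribute to $X_a$ and its derivative. Taking $j=0$ proves the first estimate.

In the product-rule term containing $\dot\pi^j$, we may subtract $Z_{aa_1\cdots a_{j-1}}$ from each tuple, because the entries of $\dot\pi^j$ sum to zero. By (5), that term has norm at most $46s_j\|\dot\pi^j\|_1$. Lemma B.3 gives the second estimate.

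If $m_0\ge2$, then $S=\ell$ and the third estimate follows from the first. Otherwise, let $j$ be maximal with $m_0=\cdots=m_j=1$, and let $a_0,\ldots,a_j$ be the active indices at these levels. Then
$$\|X_a-Z_{a_0\cdots a_j}\|\le23s_j,\qquad W_2(\nu_{a_j},\mathcal G(\mu))\le8s_j,\qquad s_j\le2(S+\eta),$$
which proves the third estimate.

Summing the geometric tail (4) gives $\mathbb E(m_j-1)^2\le Ckw/s_j$. By Minkowski's inequality,
$$
(\mathbb EV^2)^{1/2}\le C\sum_j\sqrt{ks_j/w}\le C\sqrt{k\ell/w}\le Ck\ell/\eta.
$$
Also, $\mathbb ES^2\le\sum_js_j^2\cdot16kw/s_j\le32k\ell w=2\eta^2$. ∎

### B.3 Gluing and proof of Theorem 2.1

Let $t_{(1)}\ge t_{(2)}\ge t_{(3)}$ be the three largest scores in $A_0$, and put $r=t_{(1)}-t_{(3)}$. Define continuous functions $\lambda$ and $\kappa$ by
$$
\lambda(r_i)=1-i/T,\qquad\kappa(r_i)=1/r_i\qquad(0\le i\le T),
$$
with affine interpolation between these points and constant extension outside $[r_T,w]$. Convexity of $1/r$ gives $\kappa(r)\ge1/r$ for $r\ge r_T$.

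For each pair $e=\{a,b\}\subset A_0$ with $a<b$, fix a permutation $\sigma_e$ such that $\|Z_a-\sigma_eZ_b\|=W_2(\nu_a,\nu_b)$. Set
$$
\alpha_e=\operatorname{clip}_{[0,1]}\big(\tfrac12+\kappa(r)(t_a-t_b)\big),\qquad
Y_e=\lambda(r)\big(\alpha_eX_a+(1-\alpha_e)\sigma_eX_b\big).
$$
Let $(p_e)$ be the selector of width $r_T/2$ applied to the pair scores $t_a+t_b$. Define
$$
F_\xi(h)=\sum_ep_e[Y_e],\qquad F(h)=\mathbb E\,F_\xi(h).\tag{6}
$$
The expectation is a finite mixture of laws. Order statistics and the functions $\lambda,\kappa$ are computed by ReLU gates, so all weights and atoms in (6) are networks in $h$.

**Proposition B.5 (Two-scale bound).** *For every $\mu\in\mathcal K$ and $h,h'\in B_\mu$,*
$$
W_2(F(h),\mathcal G(\mu))\le C\eta,\qquad
W_2(F(h),F(h'))\le Ck\Big(\frac\ell\eta+\frac1{\sqrt\ell}\Big)\|h-h'\|_\infty.
$$

*Proof.* **Step 1: consistency.** Let $a,b$ have the largest and second largest scores in $A_0$, with ties broken arbitrarily. Put $e_*=\{a,b\}$. We claim that
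$$F_\xi(h)=[Y_{e_*}].\tag{7}$$
If $r\le r_T$, every $Y_e$ is zero. Suppose that $r>r_T$. A pair omitting $a$ has score at least $r$ below the maximum, so its weight vanishes.

If a pair $\{a,c\}$ with $c\ne b$ has positive weight, then $t_{(2)}-t_{(3)}<r/2$. Hence $t_{(1)}-t_{(2)}>r/2$. Since $\kappa(r)\ge1/r$, every pair containing $a$ then gives interpolation coefficient one to $X_a$. All these pairs have the same law $[\lambda(r)X_a]$, which proves (7).

**Step 2: accuracy.** If $m_0=1$, then $t_{(1)}-t_{(2)}>w$, so $F_\xi(h)=[X_a]$. If $m_0\ge2$, both indices of $e_*$ are active and $W_2(\nu_a,\nu_b)\le16\ell$. By Lemma B.4, the two tuples interpolated in $Y_{e_*}$ are then at distance at most $C\ell=CS$. In both cases,
$$
W_2(F_\xi(h),\mathcal G(\mu))\le C(S+\eta)+2(1-\lambda(r)).
$$
By (4),
$$\Pr(r\le r_i)\le128(kr_i/\ell)^2.\tag{8}$$
Since $1/T\le\ell$, it follows that
$$
\mathbb E(1-\lambda(r))^2\le\sum_{i=0}^{T-1}\frac{(i+1)^2}{T^2}\Pr(r\le r_i)
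\le C(kw)^2\sum_{i\ge0}\frac{(i+1)^2}{4^i}\le C\eta^2.
$$
Lemma B.4 and convexity of $W_2^2$ under mixtures give the accuracy bound.

**Step 3: speed.** Traverse $[h,h']$ at unit speed in $\|\cdot\|_\infty$. For fixed $\xi$, this segment splits into finitely many closed intervals on each of which $e_*$ can be kept fixed. By (7), $W_2(F_\xi(h),F_\xi(h'))$ is at most the integral of $v=\|\dot Y_{e_*}\|$. There are three cases.

- If $r\le r_T$, then $v=0$.
- If $r>w$, then $\lambda=1$ and $\kappa=1/w$. When $m_0=1$, the tuple $Y_{e_*}$ is locally a fixed permutation of $X_a$. When $m_0=2$, it interpolates two active tuples at distance at most $C\ell$, with $|\dot\alpha_{e_*}|\le2/w$. In either case $v\le CV$.
- If $r_{i+1}<r\le r_i$, both indices are active. We have $|\dot r|\le2$, $|t_a-t_b|\le r_i$, and $\kappa\le2/r_i$. The slopes of $\lambda$ and $\kappa$ have magnitudes $2/(Tr_i)$ and $2/r_i^2$. Thus $|\dot\lambda|\le4\ell/r_i$ and $|\dot\alpha_{e_*}|\le8/r_i$, which gives $v\le CV+C\ell/r_i$.

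Together these give
$$
v\le CV+C\sum_{i=0}^{T-1}\frac\ell{r_i}\mathbf 1_{\{r_{i+1}<r\le r_i\}}.\tag{9}
$$
The events in the sum are disjoint. Lemma B.4 and (8) therefore yield
$$
\mathbb Ev^2\le C(k\ell/\eta)^2+Ck^2T\le Ck^2\big(\ell^2/\eta^2+1/\ell\big).
$$
Cauchy–Schwarz along the segment and joint convexity of $W_2^2$ complete the proof. ∎

*Proof of Theorem 2.1.* Apply Lemma B.1 to each $a\in A$, and put $\mathcal N(\mu)=F(h(\mu))$. This operator has the form (1), and its error is at most $C\eta$.

If $W_2(\mu,\mu')\le\eta$, then $h(\mu)$ and $h(\mu')$ both lie in $B_\mu$, at sup-distance at most $2W_2(\mu,\mu')$. Proposition B.5 applies to them. If $W_2(\mu,\mu')>\eta$, accuracy and (A2) give $W_2(\mathcal N(\mu),\mathcal N(\mu'))\le CW_2(\mu,\mu')$. Hence
$$\operatorname{Lip}(\mathcal N)\le Ck\big(\ell/\eta+\ell^{-1/2}\big).$$
Take $\eta=\varepsilon/C$ with $C$ sufficiently large, and $\ell=\eta^{2/3}$. ∎

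*Proof of Corollary 2.2.* Put $D=\|h(\widehat\mu)-h(\mu)\|_\infty$. If $D\le\eta$, both vectors lie in $B_\mu$ and Proposition B.5 applies. If $D>\eta$, the two outputs are at distance at most $4\le4D/\eta$, because all tuples have norm at most $2$.

In both cases, the output distance is at most a network-dependent multiple of $D$. The vector $h$ is a polynomial in $M$ bounded feature means, so it is Lipschitz in those means. Hoeffding's inequality and a union bound finish the proof. ∎

### B.4 A circulation inequality for finitely supported laws

We use the following result (Ambrosio et al., 2008, Theorem 8.3.1 and Lemma 8.1.2). If $(\nu_t)_{t\in[a,b]}$ is an $L$-Lipschitz curve in $\mathcal P_2(\mathbb R^2)$, there is a Borel field $v_t$ with $\|v_t\|_{L^2(\nu_t)}\le L$ for almost every $t$, such that
$$
\int\varphi(b,\cdot)\,d\nu_b-\int\varphi(a,\cdot)\,d\nu_a
=\int_a^b\!\!\int(\partial_t\varphi+\nabla\varphi\cdot v_t)\,d\nu_t\,dt\tag{10}
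$$
for all $\varphi\in C_c^\infty([a,b]\times\mathbb R^2)$.

If every $\nu_t$ is finitely supported, then $v_t$ is unique on that support for almost every $t$. Indeed, for almost every $t$, the difference of two such fields is orthogonal to the gradients of a countable $C^1$-dense set of test functions. Gradients can be prescribed arbitrarily on a finite set.

Fix $\omega\in C_c^\infty(\mathbb R^2;\mathbb R^2)$. The *circulation*
$$
\Theta=\int_a^b\!\!\int\omega\cdot v_t\,d\nu_t\,dt
$$
of such a curve is thus well defined. It is additive under concatenation, unchanged by increasing affine reparametrization, and changes sign under reversal. It vanishes on constant curves. By (10), subtracting the gradient of a test function from $\omega$ does not change the circulation of a closed curve.

For a fixed number of equal atoms, the next estimate follows from the Stokes theorem for multiple-valued maps. To handle arbitrary finite supports, we use subdivision in the manner of Goursat and Cousin.

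**Lemma B.6 (Circulation is bounded by area).** *Let $R_0$ be a closed square. Let $Q:R_0\to\mathcal P_2(\mathbb R^2)$ be $L$-Lipschitz with finitely supported values. The circulation of $Q$ along $\partial R_0$ satisfies*
$$|\Theta(R_0)|\le6\operatorname{Lip}(\omega)L^2\,|R_0|.$$

*Proof.* We may assume $L\operatorname{Lip}(\omega)>0$. For a closed subsquare $R$, let $\Theta(R)$ be the counterclockwise circulation of $Q$ along $\partial R$. This is additive under subdivision.

**Step 1: a local estimate.** Consider the countable family
$$\chi(y)=\big(m\operatorname{dist}(y,D)-1\big)_+,\qquad m\in\mathbb N,\quad D\subset\mathbb Q^2\text{ finite and nonempty}.$$
By Minkowski's inequality applied to couplings, each function $f_\chi(z)=\|\chi\|_{L^2(Q(z))}$ is Lipschitz on $R_0$.

Fix $z\in R_0$ and let $\Sigma=\operatorname{supp}Q(z)$. Since $\Sigma$ is finite, there is $\varphi_z\in C_c^\infty(\mathbb R^2)$ that is affine with gradient $\omega(s)$ near each $s\in\Sigma$.

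Choose $m$ large and $D$ within Hausdorff distance $1/m$ of $\Sigma$. The resulting function $\chi_z$ vanishes on $\Sigma$ and is at least one outside its $3/m$-neighborhood. Consequently, for some $C_z<\infty$,
$$
|\omega-\nabla\varphi_z|\le\operatorname{Lip}(\omega)\operatorname{dist}(\cdot,\Sigma)+C_z\chi_z,\qquad f_{\chi_z}(z)=0.
$$
Moreover, $\|\operatorname{dist}(\cdot,\Sigma)\|_{L^2(Q(z'))}\le W_2(Q(z'),Q(z))\le L|z'-z|$.

Let $R\ni z$ be a subsquare of side $\delta$. Subtracting $\nabla\varphi_z$ from $\omega$ and applying Cauchy–Schwarz gives
$$
|\Theta(R)|\le4\delta L\Big(\sqrt2\operatorname{Lip}(\omega)L\delta+C_z\sup_Rf_{\chi_z}\Big).\tag{11}
$$
This has two consequences.

(a) For every $z$ there is a positive integer $K_z$ such that $|\Theta(R)|\le K_z|R|$ for all subsquares $R\ni z$. This holds because $f_{\chi_z}$ is Lipschitz and vanishes at $z$.

(b) For $z$ outside a null set $Z$, all sufficiently small subsquares $R\ni z$ satisfy $|\Theta(R)|\le6\operatorname{Lip}(\omega)L^2|R|$. Indeed, by Rademacher's theorem, all the $f_\chi$ are differentiable at almost every interior point $z$. There $f_{\chi_z}$ has a minimum, so the supremum in (11) is $o(\delta)$. It remains to note that $4\sqrt2<6$.

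**Step 2: subdivision.** Fix $\tau>0$. For each $m\ge1$, cover $\{z\in Z:K_z=m\}$ by an open set $O_m$ of area at most $\tau2^{-m}/m$.

Call a dyadic subsquare $R$ *good* if it satisfies the inequality in (b), or if $R\subset O_m$ and $|\Theta(R)|\le m|R|$ for some $m$. By (a) and (b), for every $z$, all sufficiently small dyadic squares containing $z$ are good.

Starting with $R_0$, subdivide every square that is not good. This process terminates. Otherwise König's lemma would give an infinite nested sequence of such squares, and their common point would contradict the preceding paragraph.

Summing over the final partition gives
$$
|\Theta(R_0)|\le6\operatorname{Lip}(\omega)L^2|R_0|+\sum_mm|O_m|\le6\operatorname{Lip}(\omega)L^2|R_0|+\tau.
$$
Let $\tau\downarrow0$. ∎

### B.5 Rotating polygons and proof of Theorem 2.3

We take the target to have values in a plane of $\mathcal Y$, identified with $\mathbb C$. Projecting an approximation onto this plane preserves atomicity and increases neither its error nor its Lipschitz constant. We may therefore assume $\mathcal Y=\mathbb C$. We also identify $\mu_z$ with $z$.

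**The target.** For $n=2,4,8,\ldots$, place closed discs $D_n$ with centers $c_n$ and radii $20/n$ in $[0,40]^2$, with disjoint interiors. They fit in a row because their diameters sum to $40$.

Put $b(\rho)=\min(1,|4\rho-2|)$. For $z=c_n+(20/n)\rho e^{i\theta}\in D_n$, let $\mathcal G_\square(z)$ be the law of
$$
\exp\Big(\frac in\big(\theta+b(\rho)U+2\pi I\big)\Big),\tag{12}
$$
where $U$ and $I$ are independent and uniform on $[-\pi,\pi]$ and $\{0,\ldots,n-1\}$, respectively. This law depends on $\theta$ only modulo $2\pi$. It is the uniform law on the unit circle when $\rho\le1/4$ or $\rho\ge3/4$. Outside the discs, let $\mathcal G_\square$ equal that uniform law.

For $1/4\le\rho\le3/4$, choose a local branch of $\theta$. With $U$ and $I$ fixed, the derivative of (12) in $z$ has norm at most $(4+4\pi)/20<1$. Thus $\mathcal G_\square$ is $1$-Lipschitz on each disc. It takes one common value on the boundaries of the discs and outside them, so it is $1$-Lipschitz on the square. Hence (A2) holds.

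On the loop $z(\theta)=c_n+(10/n)e^{i\theta}$, $0\le\theta\le2\pi$, the target is uniform on the polygon
$$P_\theta=\{y:y^n=e^{i\theta}\}.$$
Let $\mathcal N$ be an atomic operator with error at most $\varepsilon$ and finite Lipschitz constant $L$. The closed curve $\nu_\theta=\mathcal N(z(\theta))$ and its velocity field satisfy
$$
\|\operatorname{dist}(\cdot,P_\theta)\|_{L^2(\nu_\theta)}\le\varepsilon,\qquad\|v_\theta\|_{L^2(\nu_\theta)}\le10L/n.\tag{13}
$$
Let $\vartheta$ be the polar angle of $y$. Fix a smooth radial cutoff $\zeta$ that equals one near the unit circle and is supported in $\{1/2<|y|<3/2\}$. Let $\Theta$ be the circulation of $(\nu_\theta)$ against $\omega=\zeta\nabla\vartheta$.

**Accuracy forces circulation.** The function
$$\varphi(\theta,y)=\frac{\zeta(y)}n\sin(n\vartheta-\theta)$$
is smooth and $2\pi$-periodic in $\theta$. Both $\omega-\nabla\varphi$ and $1+n\partial_\theta\varphi$ vanish on $P_\theta$, and both are $Cn$-Lipschitz in $y$. By (13), their $L^2(\nu_\theta)$-norms are at most $Cn\varepsilon$. The left side of (10) vanishes, so
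$$
\begin{aligned}
\Theta&=\int_0^{2\pi}\!\!\int(\omega-\nabla\varphi)\cdot v_\theta\,d\nu_\theta\,d\theta-\int_0^{2\pi}\!\!\int\partial_\theta\varphi\,d\nu_\theta\,d\theta\\
&\ge\frac{2\pi}n-C(1+L)\varepsilon.
\end{aligned}
$$

**Atomicity limits circulation.** On $[0,2\pi]^2$ define
$$Q(s,\theta)=\mathcal N\Big(c_n+\frac{10}n\,\frac s{2\pi}\,e^{i\theta}\Big).$$
This map is $(10L/n)$-Lipschitz and has finitely supported values. It is constant on the side $s=0$, and the circulations on the sides $\theta=0$ and $\theta=2\pi$ cancel. The remaining side is $(\nu_\theta)$. Lemma B.6 gives $|\Theta|\le CL^2/n^2$.

The two estimates prove (2). For small $\varepsilon$, choose a power of two with $\varepsilon^{-2/3}\le n<2\varepsilon^{-2/3}$, and put $x=L\varepsilon^{1/3}$. Multiplying (2) by $n$ gives
$$1\le C(\varepsilon^{1/3}+x+x^2).$$
Thus $x\ge c$ whenever $\varepsilon\le\varepsilon_0$. ∎

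### B.6 Proof of Proposition 3.1

**Part 1.** Suppose the shared support has minimal separation $d>0$. Two laws on it with weights $p,p'$ satisfy $W_2^2\ge d^2\|p-p'\|_1/2$. Hence the weights of a Lipschitz operator satisfy $\|p(z)-p(z')\|_1=O(|z-z'|^2)$. They are therefore constant on the square.

**Part 2, upper bound.** Take $\ell=1$ in Appendix B.2, and replace $F_\xi$ by $[\sum_a\pi^0_aX_a]$. The weights of the resulting mixture are constant.

Since $\|X_a\|\le2=2s_0$, Lemmas B.3 and B.4 bound the speed of this tuple by $CV$ and its error by $C(S+\eta)$. Averaging and encoding as in Appendix B.3 give error $C\eta$ and Lipschitz constant $Ck/\eta$.

**Part 2, lower bound.** Project to the plane, discard zero weights, and use the loop with $n=2$. Write $\nu_\theta=\sum_jp_j\delta_{y_j(\theta)}$.

By continuity, for $\theta'$ sufficiently close to $\theta$, the point of $\operatorname{supp}\nu_\theta$ nearest to $y_j(\theta')$ is $y_j(\theta)$. Consequently,
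$$\sum_jp_j|y_j(\theta')-y_j(\theta)|^2\le W_2^2(\nu_{\theta'},\nu_\theta)\le25L^2|\theta'-\theta|^2.$$
This holds at every $\theta$, so the labelled curve is $5L$-Lipschitz in $\ell^2(p)$.

Put $f_j(\theta)=\langle y_j(\theta),e^{i\theta/2}\rangle$. Then $f_j(2\pi)=-f_j(0)$ and $\|f'\|_{\ell^2(p)}\le5L+1$ almost everywhere. Let $\Psi$ be the odd function with $\Psi'(u)=(1-|u|)_+$. Since $P_\theta=\{\pm e^{i\theta/2}\}$,
$$
\Psi'(f_j)\le\operatorname{dist}(y_j,P_\theta),\qquad|\Psi(f_j)|\ge\tfrac12-\operatorname{dist}(y_j,P_\theta).
$$
By (13) and Cauchy–Schwarz,
$$
1-2\varepsilon\le\sum_jp_j\big|\Psi(f_j(2\pi))-\Psi(f_j(0))\big|\le2\pi\varepsilon(5L+1).
$$
This gives $L\ge c/\varepsilon$ for small $\varepsilon$.

**Part 3.** Use (6) with $\ell=\eta$. Proposition B.5 still gives $W_2$-error at most $C\eta$. For $1\le q<2$, estimates (8) and (9) yield
$$
\mathbb Ev^q\le Ck^q+Ck^q\sum_{i\ge0}(kr_i/\ell)^{2-q}\le C_qk^q,
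$$
because $kr_i/\ell=2^{-i}/16$.

For each $\xi$ use $W_q\le W_2$. Then apply Hölder's inequality along the segment and joint convexity of $W_q^q$ under mixtures. This shows that $F$ is $C_qk$-Lipschitz into $W_q$ on each $B_\mu$. The proof of Theorem 2.1 now applies unchanged.

**Part 4.** Quantile functions embed $\mathcal P_2(\mathbb R)$ isometrically into $L^2(0,1)$. Averaging over $n$ equal subintervals is an orthogonal projection that preserves monotonicity and produces an $n$-point law. These projections converge to the identity uniformly on compact sets. Composing one of them with $\mathcal G$ proves the claim. ∎
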